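# Comparing penalties for uncertainty in auctions with predicted prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher that ranks offers by estimated value can correct for selection bias by subtracting a multiple of each estimate's standard deviation. We ask whether the standard deviation is the right quantity to subtract. In our model, $n$ offers have i.i.d. nonnegative values with finite mean, errors are independent and normal with known variances, and revenue is the winner's value. The multiple is tuned to the market, and the benchmark is the best rule that knows the value distribution.

In the worst case, subtracting the standard deviation loses a factor of order $n^{1/3}/(\log n)^{1/6}$. Subtracting the variance loses a factor of order $\log n$, and no nondecreasing function of the standard deviation has a smaller order of loss. For log-concave value densities, the variance loses only a constant factor. A positive power $\sigma^p$ has polynomial worst-case loss exactly when $p<2$, and we find the exponent.

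*Keywords:* Auction, Selection bias, Lower confidence bound, Approximation

## 1. Introduction

A publisher that is paid per click or per purchase must estimate what each advertiser's offer is worth. Some estimates are much more accurate than others, and the largest estimate is often an inaccurate one. Bax, Kuratti, McAfee and Romero (2012) propose ranking offers by $X_i-c\sigma_i$, where $X_i$ is the estimate and $\sigma_i$ is its standard deviation. With i.i.d. values, at least three offers and unequal accuracies, they show that a small positive $c$ raises expected revenue. They suggest tuning $c$ by simulation and experiment.

A single coefficient is easy to tune. But the publisher must first decide what the coefficient multiplies. It could be $\sigma_i$, or $\sigma_i^2$, or any other function $\psi(\sigma_i)$. Which function gives the best guarantee once $c$ has been tuned?

We answer this question for first-price revenue, i.i.d. nonnegative values and normal errors. The table gives the worst-case ratio of optimal revenue to tuned revenue with $n$ offers.

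| Penalty | Worst-case ratio |
|---|---|
| $c\sigma^p$, $0<p<1$ | $\Theta(n)$ |
| $c\sigma$ | $\Theta\big(n^{1/3}/(\log n)^{1/6}\big)$ |
| $c\sigma^p$, $1<p<2$ | $n^{\beta(p)+o(1)}$, with $0<\beta(p)\le 1/3$ |
| $c\sigma^2$ | $\Theta(\log n)$ |
| $c\sigma^p$, $p>2$ | $O(\log^4 n)$ |
| $c\psi(\sigma)$, any nondecreasing $\psi$ | $\Omega(\log n)$ |
| $c\sigma^2$, log-concave values | at most $300$ |

So the variance is an optimal choice up to a constant factor. It is also the smallest power that avoids a polynomial loss.

Section 2 reviews earlier work. Section 3 sets out the model and analyzes the standard deviation. Section 4 treats the variance, and Section 5 treats other powers. Section 6 lists open questions. The appendices contain the proofs.

## 2. Related work

The closest work is by Azizzadenesheli et al. (2026), who use the same model and benchmark. They show that selecting the largest estimate can lose a factor of order $n$. They also show that the best rule $X_i-c\sigma_i$ can lose a factor of order $\log n$, with exponential values. They then give a different rule, which does not use the value distribution and loses a constant factor when enough estimates are accurate. We raise their lower bound for $X_i-c\sigma_i$ from logarithmic to polynomial and prove a matching upper bound. Our guarantees allow arbitrary positive standard deviations.

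Another line of work measures additive regret against worst-case values. Mahdian, Mao and Wang (2022) obtain a constant approximation by subtracting an offset from each estimate. Xiao et al. (2021) show that a wide range of multiples of the standard error, including zero, are minimax optimal up to a logarithmic factor. The revenue ratio studied here separates these rules by a polynomial factor.

In statistics, Smith and Winkler (2006) and Efron (2011) correct selection bias with posterior means. Henderson and Newton (2015) compare ranking methods through threshold curves in the plane of variance and estimate, and we use the same picture. For normal values, the curves of constant posterior mean are known to be straight lines. We show that straight lines remain nearly good enough for every nonnegative value distribution with finite mean.

Our proofs borrow three ideas. The threshold argument comes from prophet inequalities (Samuel-Cahn, 1984). The scaling of the hard examples comes from sparse signal detection (Donoho and Jin, 2004). The choice of line in Appendix B is suggested by the convexity of acceptance regions in exponential families (Birnbaum, 1955).

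## 3. Theory of the standard deviation penalty

There are $n\ge2$ offers. Their values $\mu_1,\dots,\mu_n$ are i.i.d. from a nondegenerate distribution $G$ on $[0,\infty)$ with finite mean $m$. The auctioneer observes $X_i=\mu_i+\sigma_iZ_i$. The $\sigma_i>0$ are known, and the $Z_i$ are standard normal, independent of each other and of the values. Revenue is the value of the winner. We call $(G,\sigma_1,\dots,\sigma_n)$ a *market*.

An auctioneer who knows $G$ does best by selecting the largest posterior mean $\hat\mu_i(X_i)=E[\mu_i\mid X_i]$. This earns
$$V=E\big[\max_i\hat\mu_i(X_i)\big].$$
For a function $\psi:(0,\infty)\to\mathbb R$, let $r_\psi(c)$ be the expected revenue from selecting the largest $X_i-c\psi(\sigma_i)$. Define the worst-case loss
$$\rho_\psi(n)=\sup_{\text{markets}}\ \frac{V}{\sup_{c\in\mathbb R}r_\psi(c)}.$$
The function $\psi$ is chosen before the market, and $c$ is chosen after it. For $\psi(\sigma)=\sigma^p$, write $r_p$ and $\rho_p$.

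We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if this holds in both directions. Let $Q(z)=\Pr\{Z>z\}$ for a standard normal $Z$, and define $z_k$ by $Q(z_k)=1/k$.

**Theorem 3.1.** *The standard deviation penalty has*
$$\rho_1(n)\asymp \frac{n^{1/3}}{(\log n)^{1/6}}.$$
*The upper bound holds in every market with the single choice $c=z_{4n}$.*

Thus tuning does not improve the worst-case order of this rule. The lower bound holds even if $c$ may depend on the estimates.

Appendix A gives the proof. The following informal example, which ignores logarithmic factors, shows where the cube root comes from. Let $L\approx\sqrt{2\log n}$. Each offer is worth $L/3$ with probability $1/n$ and nothing otherwise. One per-impression offer is estimated almost exactly. There are $n^{4/9}$ per-click offers with $\sigma=1$. The rest are per-action offers with enormous $\sigma$.

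Suppose the auctioneer selects the best-looking per-click offer. The largest error in that group is about $2L/3$. A valuable offer wins if its own error exceeds $L/3$, which has probability $n^{-1/9}$. So revenue is about $n^{4/9}n^{-1/9}m=n^{1/3}m$.

Now apply the penalty. If $c$ is below $L$, some per-action offer wins on its error alone, and revenue is about $m$. If $c$ is at least $L$, a valuable per-click offer needs an error of at least $2L/3$ to beat the per-impression offer. This has probability at most $n^{-4/9}$, and revenue is again about $m$.

## 4. Penalizing variance

Subsection 4.1 gives a guarantee for every market. Subsection 4.2 shows that its order cannot be improved by another nondecreasing penalty. Subsection 4.3 gives a stronger guarantee for log-concave values.

### 4.1. A guarantee for every market

**Theorem 4.1.** *Every market has a coefficient $c\ge0$ with $r_2(c)\gtrsim V/\log n$.*

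The proof, in Appendix B, rests on one identity. At the estimate $x=\ell+c\sigma^2$, the likelihood ratio of value $\mu$ to value $0$ is
$$\exp\left(\frac{\mu x-\mu^2/2}{\sigma^2}\right)=\exp\left(c\mu+\frac{\mu(2\ell-\mu)}{2\sigma^2}\right).\tag{1}$$
For $\mu=2\ell$ this does not depend on $\sigma$, so the threshold demands the same evidence from every offer. As $\sigma$ grows, the evidence for larger values rises and the evidence for smaller values falls. If $2\ell$ is a suitable median, at least half the evidence survives a change of $\sigma$ in either direction.

### 4.2. No nondecreasing penalty has a better order

**Theorem 4.2.** *Every nondecreasing $\psi$ has $\rho_\psi(n)\gtrsim\log n$. The constant does not depend on $\psi$, and $\psi$ may depend on $n$. In particular, $\rho_2(n)\asymp\log n$.*

Appendix C gives the proof. A slowly growing penalty fails as in Section 3. A quickly growing penalty serves only a few scales of accuracy at once, while a market can spread its revenue over order $\log n$ scales.

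The logarithm is the cost of having one coefficient. With a separate offset for each offer, Samuel-Cahn's argument gives a factor of two. Let $T$ be the median of $\max_i\hat\mu_i(X_i)$, and subtract $\hat\mu_i^{-1}(T)$ from $X_i$. Revenue is then at least $T/2+\frac12\sum_iE(\hat\mu_i(X_i)-T)_+\ge V/2$.

### 4.3. Log-concave values

**Theorem 4.3.** *Suppose $G$ has a log-concave density on $[0,\infty)$. For every $n$ and all $\sigma_1,\dots,\sigma_n>0$, some real $c$ has $r_2(c)\ge V/300$.*

Appendix D gives the proof. The theorem covers exponential values, for which Azizzadenesheli et al. show that the standard deviation can lose a factor of order $\log n$.

## 5. Other powers

Fix $1<p<2$ and define
$$v(a,s)=a^2-(a-1/s)_+^2,\qquad h(x)=\frac{(p-1)x^{-1}+x^{p-1}}{p}.$$
The function $h$ has minimum $h(1)=1$ and increases to infinity on $[1,\infty)$. For $0<A<1$, let $s_1=1/(1-\sqrt{1-A})$. Let $s_0<s_1$ solve $\sqrt A\,h(s_1/s_0)=1$, and put $\theta(s)=\sqrt A\,h(s/s_0)$. Define
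$$\beta(p)=\sup\ \min\Big\{v(a,s)-A,\ \ (\theta(s)-1/s)_+^2-(a-1/s)_+^2\Big\},\tag{2}$$
where the supremum is over $0<A<1$, $0\le a\le1$ and $s_0\le s\le s_1$.

**Theorem 5.1.**

1. *If $0<p<1$, then $\rho_p(n)\asymp n$.*
2. *For fixed $1<p<2$, we have $\rho_p(n)=n^{\beta(p)+o(1)}$ and $0<\beta(p)\le1/3$.*
3. *If $p>2$, then $\log n\lesssim\rho_p(n)\lesssim\log^4n$.*

Formula (2) describes a market with three groups. A middle group of about $n^{a^2}$ offers has standard deviation $s$ and would earn about $n^{v(a,s)}m$ alone. Two outer groups, at $s_0$ and $s_1$, each earn about $n^Am$. Whatever $c$ is, they force a winning middle estimate to lie about $\theta(s)\sqrt{2\log n}$ standard deviations above zero, or higher. Appendix E shows that no market gives a larger exponent.

## 6. Conclusion

In this model, the quantity that is subtracted decides whether the worst-case loss is polynomial or logarithmic. Replacing $\sigma$ by $\sigma^2$ keeps a single coefficient and gives the best order available from a nondecreasing penalty.

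These are worst-case comparisons for large auctions. They do not show that the variance is better in each market, and we have not optimized the constants. The variance guarantees also need a coefficient that depends on the market. It would be useful to know how many auctions are needed to learn it. Other open problems are the exact order for $p>2$ and the extension to second-price and multi-slot auctions.

## Appendix A. Proof of Theorem 3.1

The following notation is used in all appendices. Let $N=\log(8n)$ and $L=\sqrt{2N}/(1-1/N)$, so $L^2=2\log n+O(1)$. Let $M_k$ be the maximum of $k$ independent standard normals, and let $\phi$ be the standard normal density. We use four standard facts.

- **(F1)** For $u\ge0$, $Q(u)\le e^{-u^2/2}$ and $Q(u)\asymp e^{-u^2/2}/(1+u)$. Hence $Q(Ly)\le n^{-y_+^2}$ for all $y$, and $Q(Ly)\gtrsim n^{-y_+^2}/L$ for $y\le1$. Also $0\le z_k\le L$ for $2\le k\le n$.
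- **(F2)** The hazard rate $\phi/Q$ is increasing and is at most $1+u$ at $u\ge0$. So for $d\ge0$, the ratio $Q(u-d)/Q(u)$ is nondecreasing in $u$ and at most $e^{d(1+u)}$ for $u\ge0$. In particular, $kQ(z_k-d)\le e^{d(1+L)}$ for $k\le n$.
- **(F3)** For $d\ge0$, the map $q\mapsto Q(Q^{-1}(q)-d)$ is increasing and concave on $[0,1]$.
- **(F4)** Fix $0<a\le1$ and $\eta>0$. If $k\ge n^{a^2}/4$, then $\Pr\{M_k\le(a-\eta)L\}=o(n^{-2})$. If $k=n^{a^2+o(1)}$, then $z_k=(a+o(1))L$.

For $t\in\mathbb R^n$, let $r[t]$ be the expected revenue from selecting the largest $X_i-t_i$. Adding a constant to every $t_i$ does not change $r[t]$. Define
$$P(t)=\sum_i\Pr\{X_i>t_i\},\qquad W(t)=\sum_iE[\mu_i;\,X_i>t_i].$$
Let $\nu_T(d\mu)=\mu\,1\{\mu>T\}\,G(d\mu)$.

The *yield* of a group of offers at value $H$ is the sum, over its members $i$, of the probability that $i$ wins when $\mu_i=H$ and all other values are zero. In a *two-point market*, each value is $H$ with probability $1/n$ and zero otherwise. The proof uses Lemmas A.1–A.3, which follow it.

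**Upper bound.** Let $c=z_{4n}>1$ and $\eta=1/c^2$. We claim that for all $y$ and all $d\ge0$,
$$Q(y-d)\lesssim e^{c^2/6}\big[Q(y)+Q(u)\big],\qquad\text{where }u=c-(1-\eta)d.\tag{3}$$
If $y\ge u$, then $Q(y-d)\le Q(u-d)$. If $y\le u$, then $Q(y-d)\le Q(y)Q(u-d)/Q(u)$ by (F2). So it suffices to show $Q(u-d)/Q(u)\lesssim e^{c^2/6}$.

If $d\ge c/2$, then $u\le c/2+1/(2c)$, so $1/Q(u)\lesssim ce^{c^2/8}\lesssim e^{c^2/6}$. If $d\le c/2$, then $u-d\ge0$, and (F1) gives
$$\frac{Q(u-d)}{Q(u)}\lesssim\frac{1+u}{1+u-d}\exp\left(\frac{c^2}6-\frac32\Big(d-\frac c3\Big)^2+\eta d^2\right).$$
Here $\eta d^2\le1/4$. The fraction on the right is at most $3$ when $d\le2c/5$. Otherwise it is at most $1+c$, which is absorbed because $(d-c/3)^2\ge c^2/225$. This proves (3).

Put $T=V/2$, $\ell=\eta T$ and $t_i=\ell+c\sigma_i$. For $\mu>T$ we have $c-(1-\eta)\mu/\sigma_i\ge(t_i-\mu)/\sigma_i$. So Lemma A.2 and (3) give
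$$V\lesssim e^{c^2/6}\big(m+W(t)\big).$$
If $P(t)\le1/2$, Lemma A.1 now gives $V\lesssim e^{c^2/6}r_1(c)$.

Otherwise, raise all $t_i$ equally to get $x$ with $P(x)=1/2$. The event $\{X_i>x_i,\ \mu_i\le\ell\}$ requires $Z_i>c$, so the probabilities of these events sum to at most $1/4$. Hence $W(x)\ge\ell/4$ and $r_1(c)\ge\ell/8=V/(16c^2)$.

In both cases $V\lesssim e^{c^2/6}r_1(c)$. By (F1), $e^{c^2/2}\asymp n/\sqrt{\log n}$, which gives the upper bound.

**Lower bound.** We may assume $n$ is large. Let $\gamma=z_{\lceil n/2\rceil}$ and $k=\lfloor1/Q(2\gamma/3)\rfloor=n^{4/9+o(1)}$. Take the two-point market with $H=\gamma/3$. Give one offer standard deviation $1/K$, give $k$ offers standard deviation $1$, and give the other $n'=n-k-1$ offers standard deviation $K$. We let $K\to\infty$ with $n$ fixed.

The first offer has yield at most $1$. By Lemma A.3(b), the last group has yield at most $1+o(1)$, uniformly in $c$.

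A winning middle offer must beat every weighted average of the best scores in the two outer groups. With weights $K/(K+1)$ and $1/(K+1)$, the penalties cancel. So winning requires
$$H+Z\ge\frac{Z'+KM_{n'}}{K+1},$$
where $Z$ and $Z'$ are the standardized errors of the middle offer and the first offer. The probability of this event tends to
$$\Pr\{H+Z\ge M_{n'}\}\le Q(z_{n-k}-H)\le Q(2\gamma/3)\le1/k.$$
Thus $\sup_cr_1(c)\le(3+o(1))m$ by Lemma A.3(a). Since $z_k\le2\gamma/3$, Lemma A.3(c) gives
$$V\gtrsim m\,\frac{Q(\gamma/3)}{Q(2\gamma/3)}\asymp me^{\gamma^2/6}\asymp\frac{m\,n^{1/3}}{(\log n)^{1/6}}.$$
The necessary conditions for winning used here do not involve $c$, and they remain necessary when other values are positive. So $c$ may also depend on the estimates. ∎

**Lemma A.1.** *For every $t$, $r[t]\ge m$. If $P(t)\le1/2$, then $r[t]\ge W(t)/2$.*

**Proof.** The probability that $i$ wins is nondecreasing in $\mu_i$. So $E[\mu_i;\,i\text{ wins}]\ge m\Pr\{i\text{ wins}\}$, and summing gives the first claim. For the second, $i$ wins if $X_i>t_i$ and no other estimate exceeds its threshold. The latter event is independent of $(\mu_i,X_i)$ and has probability at least $1/2$. ∎

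**Lemma A.2.** *There are $y_i\in[-\infty,\infty]$ with $\sum_iQ(y_i)\le1$ such that, for all $T\ge0$,*
$$V\le T+\sum_i\int Q(y_i-\mu/\sigma_i)\,\nu_T(d\mu).$$

**Proof.** Let $\delta_i(x)$ be the probability that the optimal rule selects $i$, given $X_i=x$. Posterior means are strictly increasing, so $\delta_i$ is nondecreasing. Define $y_i$ by $Q(y_i)=E\delta_i(\sigma_iZ)$. Values are nonnegative, so $\sum_iQ(y_i)\le\sum_iE\delta_i(X_i)=1$. By the Neyman–Pearson lemma, $E\delta_i(\mu+\sigma_iZ)\le Q(y_i-\mu/\sigma_i)$. Finally, winners with value at most $T$ contribute at most $T$. ∎

**Lemma A.3.**

*(a) If $G$ has finite support, then $r[t]\le\sum_HH\,G(\{H\})\,Y(H)$, where $Y(H)$ is the yield of all offers at $H$.*

*(b) For $d\ge0$, $\Pr\{d+Z\ge M_{k-1}\}\le Q(z_k-d)$. So $k$ offers with common standard deviation $\sigma$ and a common offset have yield at most $kQ(z_k-H/\sigma)$.*

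*(c) If a two-point market has $k$ offers with standard deviation $\sigma$, then $V\ge e^{-2}mkQ(z_k-H/\sigma)$.*

**Proof.** Part (a) holds because lowering the other values to zero can only help an offer win. Part (b) follows from (F3), Jensen's inequality and $EQ(M_{k-1})=1/k$.

For (c), select the largest estimate in the group. An offer of value $H$ wins if its estimate exceeds $\sigma z_k$ and the other members have value zero and errors below $\sigma z_k$. The conditions on the other members have probability $(1-1/n)^{k-1}(1-1/k)^{k-1}\ge e^{-2}$. ∎

## Appendix B. Proof of Theorem 4.1

**Proof.** Let $T=V/4$ and $\nu=\nu_T$. This measure is nonzero because $V>T$. Define
$$D(\sigma)=\sup_{\delta:\mathbb R\to[0,1]}\left[\int E\delta(\mu+\sigma Z)\,\nu(d\mu)-T\,E\delta(\sigma Z)\right].$$
A test can add its own noise, so $D$ is nonincreasing. Lemma A.2 gives $V\le2T+\sum_iD(\sigma_i)$. Order the offers so that $\sigma_1\le\dots\le\sigma_n$. Since $\sum_{i\le n}1/i\lesssim N$, some $k$ satisfies
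$$kD(s)\gtrsim V/N,\qquad\text{where }s=\sigma_k.\tag{4}$$

Let
$$\lambda_\sigma(x)=\int e^{(\mu x-\mu^2/2)/\sigma^2}\,\nu(d\mu).$$
This function is continuous in $x$ and increases from $0$ to $\infty$. Let $x^*$ solve $\lambda_s(x^*)=T$. The expression defining $D(s)$ equals $E[\delta(sZ)(\lambda_s(sZ)-T)]$, so the best test is $1\{x>x^*\}$. Hence
$$D(s)\le\int Q\Big(\frac{x^*-\mu}{s}\Big)\nu(d\mu).\tag{5}$$

The measure $\pi(d\mu)=e^{(\mu x^*-\mu^2/2)/s^2}\nu(d\mu)$ has mass $T$. Let $b\ge T$ be a median of it. Set
$$\ell=b/2,\qquad c=(x^*-\ell)_+/s^2,\qquad t(\sigma)=\ell+c\sigma^2,\qquad t_i=t(\sigma_i).$$
Then $t(s)=\max(x^*,\ell)$.

First we check the hypothesis of Lemma B.1 below. If $\sigma\ge s$ and $\mu\ge b$, the likelihood ratio (1) is at least its value at $\sigma=s$. The same holds if $\sigma\le s$ and $\mu\le b$. Each of these two sets of values has $\pi$-mass at least $T/2$, and $t(s)\ge x^*$. So $\lambda_\sigma(t(\sigma))\ge T/2$ for every $\sigma$. For $x\ge t_i$, it follows that
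$$E[\mu_i;\,X_i>x]\ge E[\lambda_{\sigma_i}(\sigma_iZ);\,\sigma_iZ>x]\ge\frac T2\,Q(x/\sigma_i).$$

Next we bound $W(t)$. For $\mu\ge b$, the quantity $(t(\sigma)-\mu)/\sigma=(\ell-\mu)/\sigma+c\sigma$ increases with $\sigma$. So for $i\le k$ and $\mu\ge b$,
$$Q\Big(\frac{t_i-\mu}{\sigma_i}\Big)\ge Q\Big(\frac{t(s)-\mu}{s}\Big)\ge\frac12\,Q\Big(\frac{x^*-\mu}{s}\Big).$$
The last step holds because either $t(s)=x^*$ or $t(s)=\ell<\mu$.

The measure $Q((x^*-\mu)/s)\,\nu(d\mu)$ has density proportional to $(Q/\phi)((x^*-\mu)/s)$ with respect to $\pi$. By (F2), this density increases with $\mu$. So values $\mu\ge b$ supply at least half of the integral in (5). Therefore $W(t)\ge kD(s)/4$.

Lemma B.1 with $\Lambda=T/2$, together with (4), gives $r_2(c)\gtrsim V/N$. ∎

**Lemma B.1.** *Let $\Lambda>0$, and let $t_i\ge\ell>0$ for all $i$. Suppose $E[\mu_i;\,X_i>x]\ge\Lambda Q(x/\sigma_i)$ whenever $t_i\le x<L\sigma_i$. Then*
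$$r[t]\gtrsim\min\{W(t),\ \Lambda,\ \ell/N\}.$$

**Proof.** If $P(t)\le1/2$, use Lemma A.1. Otherwise raise all thresholds equally to get $x$ with $P(x)=1/2$. Then $r[t]\ge W(x)/2$.

If $\sum_i\Pr\{X_i>x_i,\ \mu_i>\ell/N\}\ge1/4$, then $W(x)\ge\ell/(4N)$. If not, put $u_i=x_i/\sigma_i$. Since $x_i-\ell/N\ge(1-1/N)x_i$,
$$\sum_iQ\big((1-1/N)u_i\big)\ge1/4.$$
Terms with $u_i\ge L$ total at most $ne^{-N}=1/8$. By (F2), each other term is at most $e^{L(1+L)/N}Q(u_i)\lesssim Q(u_i)$. So $\sum_{u_i<L}Q(u_i)\gtrsim1$, and the hypothesis gives $W(x)\gtrsim\Lambda$. ∎

## Appendix C. Proof of Theorem 4.2

**Proof.** We may assume $n$ is large. Subtract a constant so that $\psi(1)=0$. Then $\psi\ge0$ on $[1,\infty)$. Both markets below contain a *base offer* with standard deviation $1$. When its value is zero, its score is a standard normal $Z'$. All estimates are uniform in $c$ and $\psi$.

**Case 1: some $\sigma\ge n$ has $\psi(8\sigma)\le16\psi(\sigma)$.** Take the two-point market with $H=0.15L\sigma$. Besides the base offer, it has $k=\lfloor n^{0.09}\rfloor$ offers at $\sigma$ and the remaining $n'$ offers at $8\sigma$. Consider a middle offer with value $H$ and error $\sigma Z$.

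If $c\psi(\sigma)\ge0.45L\sigma$, beating the base offer requires $\sigma Z-Z'\ge0.3L\sigma$. Otherwise $c(\psi(8\sigma)-\psi(\sigma))\le6.75L\sigma$, so beating the last group requires $Z\ge8M_{n'}-6.9L$. By (F4), this implies $Z\ge0.3L$ outside an event of probability $o(n^{-2})$. Either way, the middle group has yield at most $n^{o(1)}$.

By Lemma A.3(b) and (F2), the last group has yield at most $e^{0.15L(1+L)/8}=n^{0.0375+o(1)}$. By Lemma A.3(c), $V/m\ge n^{0.09-0.0225-o(1)}$. So the loss is at least $n^{0.03-o(1)}$.

**Case 2: $\psi(8\sigma)>16\psi(\sigma)$ for all $\sigma\ge n$.** Let $J=\lfloor\frac14\log_2n\rfloor$, and put
$$s_j=8^jn,\qquad k_j=2^j\lceil n^{1/4}\rceil,\qquad H_j=Ls_j.$$
For $1\le j\le J$, group $j$ has $k_j$ offers at $s_j$. These groups use $O(\sqrt n)$ offers. Place all remaining offers, except the base offer, at $s_{J+3}$. Let $G$ have mass $1/(k_jH_j)$ at $H_j$ for $1\le j\le J$, and the rest at zero.

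Use threshold $H_j$ in group $j$ and very large thresholds elsewhere. Then $P(t)\le1/2$ and $W(t)\ge J/2$. So $V\ge J/4$.

It remains to show $r_\psi(c)\lesssim1$ for every $c$. By Lemma A.3(a), $r_\psi(c)\le\sum_jY(H_j)/k_j$. A group with standard deviation at least $s_{j+3}$ has yield at most $e^{L(1+L)/512}\le n^{1/8}$ at $H_j$. These groups and the base offer contribute $o(1)$ in total. So
$$r_\psi(c)\le o(1)+\sum_{j=1}^J\ \sum_{q\le\min(j+2,J)}2^{q-j}w_{qj},\tag{6}$$
where $w_{qj}$ is the yield at $H_j$ of one offer in group $q$.

Let $j_0$ be the largest $j\le J$ with $c\psi(s_j)\le Ls_j/4$, or zero if there is none. Two kinds of pairs have $w_{qj}=O(n^{-2})$.

- Suppose $j\le j_0-5$, so $q\le j_0-3$. Beating group $j_0$ requires $H_j+s_qZ\ge s_{j_0}(M_{k_{j_0}}-L/4)$. By (F4), $M_{k_{j_0}}\ge0.45L$ except with probability $o(n^{-2})$. In that event winning requires $Z\ge2L$.
- Suppose $q\ge j_0+6$ and $3(j-q)\le q-j_0-4$. The growth condition gives $c\psi(s_q)\ge2^{q-j_0-3}Ls_q$, while $H_j\le2^{q-j_0-4}Ls_q$. Beating the base offer requires $s_qZ-Z'\ge4Ls_q$.

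Every other pair has $j\ge j_0-4$, and either $q\le j_0+5$ or $4q<3j+j_0+4$. In both cases $q-j\le8-(j-j_0)/4$. So the right side of (6) is at most
$$o(1)+\sum_{j\ge j_0-4}2^{9-(j-j_0)/4}\lesssim1.\qquad∎$$

## Appendix D. Proof of Theorem 4.3

We use these published facts about densities on the line.

- Convolution preserves log-concavity. A log-concave density has an increasing hazard rate. If it is supported on $[0,\infty)$, its variance is at most its squared mean (Barlow and Proschan, 1965; Brascamp and Lieb, 1976).
- A density proportional to a log-concave function times a normal density of variance $\sigma^2$ has variance at most $\sigma^2$ (Brascamp and Lieb, 1976).
- A log-concave density is at least $1/e$ times its supremum at its mean (Fradelizi, 1997).

**Proof.** Let $g$ be the density of $G$. Each $\hat\mu_i$ is continuous and strictly increasing, and its range is the interior of the support of $G$. So there are $T>0$ and $x\in\mathbb R^n$ with $\hat\mu_i(x_i)=T$ for all $i$ and $P(x)=1/2$. Put $\ell=T/2$, and choose $c$ so that $t_i=\ell+c\sigma_i^2$ also gives $P(t)=1/2$.

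The posterior density of $\mu_i$ at $X_i=t_i$ is
$$f_i(\mu)\propto g(\mu)\,e^{c\mu}\,e^{-(\mu-\ell)^2/(2\sigma_i^2)}.$$
Since $P(t)=P(x)$, some $j$ has $t_j\ge x_j$. Then $f_j$ is log-concave with mean $a\ge2\ell$. For $0\le y\le\ell$, the point $2\ell-y$ lies between $y$ and $a$, so
$$f_j(2\ell-y)\ge\min\{f_j(y),f_j(a)\}\ge f_j(y)/e.$$
The normal factor in $f_i$ is symmetric about $\ell$. Therefore $f_i(2\ell-y)\ge f_i(y)/e$ for every $i$. So each $f_i$ has mass at least $1/(1+e)$ above $\ell$, and $\hat\mu_i(t_i)\ge\ell/(1+e)$. Lemma A.1 gives
$$r_2(c)\ge\frac{T}{8(1+e)}\ge\frac T{30}.$$

Now let $Y_i$ have the distribution of $X_i-x_i$ given $X_i>x_i$. Then
$$V\le T+\sum_i\Pr\{X_i>x_i\}\,E\big[\hat\mu_i(x_i+Y_i)-T\big].\tag{7}$$
The variable $X_i$ has an increasing hazard rate, and $x_i$ is at least its median. So $Y_i$ is stochastically no larger than the excess over the median. A median is within one standard deviation of the mean, which gives
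$$EY_i^2\le4\operatorname{Var}X_i\le4(\sigma_i^2+m^2).$$
Also
$$\hat\mu_i'(x)=\operatorname{Var}(\mu_i\mid X_i=x)/\sigma_i^2\le\min\{1,\ \hat\mu_i(x)^2/\sigma_i^2\}.$$

If $\sigma_i\le m$, the expectation in (7) is at most $EY_i\le3m$.

Suppose $\sigma_i>m$. For $0\le y\le\sigma_i^2/(2T)$, integrating $(1/\hat\mu_i)'\ge-1/\sigma_i^2$ gives $\hat\mu_i(x_i+y)\le2T$. For larger $y$, we have $\hat\mu_i(x_i+y)-T\le y\le2Ty^2/\sigma_i^2$. So the expectation is at most $T+2T\,EY_i^2/\sigma_i^2\le17T$.

Hence $V\le9.5T+1.5m\le300\,r_2(c)$. ∎

## Appendix E. Proof of Theorem 5.1

**Part 1.** The upper bound follows from $V\le nm$ and Lemma A.1.

For the lower bound, use the three groups of Appendix A with $k=\lfloor n/2\rfloor$ and $H=z_k$, for large $n$. The weights that cancel the penalties are now $K^p/(K^p+1)$ and $1/(K^p+1)$. The coefficient of $M_{n'}$ becomes $K/(K^p+1)$, which tends to infinity. So the middle group has yield at most $k2^{-n'}+o(1)$, and $\sup_cr_p(c)\lesssim m$. Lemma A.3(c) gives $V\gtrsim nm$.

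**Part 2: lower bound.** Given $A$, define
$$C(s)=s\theta(s)=\frac{\sqrt A}{p}\big[(p-1)s_0+s_0^{1-p}s^p\big].$$
This is affine in $s^p$, with $C(s_0)=\sqrt A\,s_0$ and $C(s_1)=s_1$. Also $v(1,s_1)=A$. Lemma E.1 below shows $0<\beta(p)\le1/3$.

Fix $(A,a,s)$ for which the minimum in (2) is positive. Take the two-point market with $H=L$. Place $\lceil n^A/4\rceil$ offers at $s_0$, place $\lceil n^{a^2}/4\rceil$ at $s$, and place the rest at $s_1$. Each outer group has yield at most $n^{A+o(1)}$, the first by its size and the last by Lemma A.3(b).

Write $s^p=\alpha s_0^p+(1-\alpha)s_1^p$. A winning middle offer needs
$$L+sZ\ge\alpha s_0M+(1-\alpha)s_1M',$$
where $M$ and $M'$ are the largest standardized errors in the outer groups. By (F4), the right side is at least $(C(s)-o(1))L$, except with probability $o(n^{-2})$. So the middle group has yield at most $n^{a^2-(\theta(s)-1/s)_+^2+o(1)}+o(1)$. Lemma A.3(c) gives $V\ge mn^{v(a,s)-o(1)}$. Dividing gives the exponent in (2).

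**A reduction for the remaining upper bounds.** Let $r^*=\sup_cr_p(c)$, and order the $\sigma_i$ increasingly. Apply Lemma A.2 with $T=V/2$. Split the offers into blocks $k\le i<2k$, for $k=1,2,4,\dots$. By (F3) and Jensen's inequality, the integrands in one block sum to at most $kQ(z_k-\mu/\sigma_k)$.

For each block, split the range of $\mu/\sigma_k$ into $\lceil L^2\rceil$ intervals of length $1/L$ and a final half-line. By (F2), $Q(z_k-\mu/\sigma_k)$ varies by at most a constant factor on each piece. Choose the block and piece that contribute most. This gives $k$ and $H\ge V/2$ with
$$V\lesssim N^2\,m_H\,k\,Q(z_k-H/\sigma_k),\qquad m_H=E[\mu_1;\,\mu_1\ge H]\le r^*.\tag{8}$$
If $k=1$, then $V\lesssim N^2r^*$ and we are done. So assume $k\ge2$.

**Part 2: upper bound.** Fix a small $\delta$ with $1/\delta$ an integer. In this part, constants may depend on $p$ and $\delta$, and $n$ is large.

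If $r^*>m_Hn^{1-2\delta}$, then (8) gives $V\lesssim N^2n^{2\delta}r^*$. Otherwise, let $A$ be the least positive multiple of $\delta$ with $m_Hn^{A-\delta}\ge r^*$. Then $A\le1-\delta$ and
$$n^\delta r^*\le m_Hn^A\le n^{2\delta}r^*.$$

Put $\tau_i=L\sigma_i/H$ and $t_i=HC(\tau_i)=L\sigma_i\theta(\tau_i)$. These thresholds have the form $\ell+c\sigma_i^p$ with $c>0$. Also $\ell\gtrsim V$, because $A$ ranges over a finite set.

Suppose $t_i\le x<L\sigma_i$, and put $b=x/(L\sigma_i)$. Lemma E.1 gives $v(b,\tau_i)\ge A$. So by (F1),
$$E[\mu_i;\,X_i>x]\ge m_HQ\big(L(b-1/\tau_i)\big)\gtrsim\frac{m_Hn^A}{L}\,Q(Lb).$$
Thus Lemma B.1 applies with $\Lambda\gtrsim n^\delta r^*/L$. For large $n$, this $\Lambda$ is too large to be the minimum in that lemma. So either $V\lesssim Nr^*$, and we are done, or $W(t)\lesssim r^*$.

Write $z_k=aL$, with $0\le a\le1$. For $s>s_1$, the first term of the minimum in (2) is at most $v(1,s_1)-A=0$. For $s<s_0$, Lemma E.1 gives $C(s)\le\sqrt A\,s_0\le1$, so the second term is at most zero. For $s_0\le s\le s_1$, one of the terms is at most $\beta(p)$, and $\theta(s)\le1$. Taking $s=\tau_i$ and using (F1), in every case we get
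$$Q(z_k-H/\sigma_i)\lesssim Ln^{\beta(p)}\left[\frac{n^A}{k}+Q\Big(\frac{t_i-H}{\sigma_i}\Big)\right].$$
Sum over $i\le k$, and use $\sigma_i\le\sigma_k$ in (8):
$$V\lesssim N^2Ln^{\beta(p)}\big[m_Hn^A+W(t)\big]\lesssim N^2Ln^{\beta(p)+2\delta}r^*.$$
Since $\delta$ can be arbitrarily small, Part 2 follows.

**Part 3.** The lower bound is Theorem 4.2. For the upper bound, start from (8) and put $d_i=H/\sigma_i$. If $d_k<1/L$, then (F2) gives $V\lesssim N^2r^*$.

Otherwise, split $[1/L,\infty)$ into $[L,\infty)$ and $O(N^2)$ intervals whose endpoints have ratio at most $1+1/N$. One piece contains $d_i$ for $k'\gtrsim k/N^2$ indices $i\le k$. Let $d$ be the smallest of these $d_i$. Put $s=H/d$ and $z=\max(z_k,d)$.

Choose $t(\sigma)=\ell+c\sigma^p$ tangent at $\sigma=s$ to the parabola $H/2+(zs-H/2)\sigma^2/s^2$, and put $t_i=t(\sigma_i)$. As a function of $\sigma^2$, the curve $t$ is convex and the parabola is a line. So $t$ lies above the parabola, and $\ell\ge H/2$. By (1), the likelihood ratio of $H$ to $0$ on the parabola is $e^{zd-d^2/2}$. Hence Lemma B.1 applies with
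$$\Lambda=m_He^{zd-d^2/2}\gtrsim m_HkQ(z_k-d)/L.$$

Each of the $k'$ offers has $t_i\le zs$. At value $H$, it exceeds its threshold with probability at least $Q((z-d)d_i/d)$. In the unbounded piece $z=d$, and in the others $(z-d)(d_i/d-1)\le L/N$. So this probability is $\gtrsim Q(z_k-d)$ by (F2). Since $d\ge d_k$, (8) shows that both $W(t)$ and $\Lambda$ are $\gtrsim V/N^4$. Lemma B.1 completes the proof. ∎

**Lemma E.1.** *Let $1<p<2$ and $0<A<1$. Then $s_0\le1/\sqrt A<s_1$. If $s>0$ and $\theta(s)\le a<1$, then $v(a,s)\ge A$. Also $0<\beta(p)\le1/3$.*

**Proof.** Direct calculation gives $s_1>1/\sqrt A$ and $(1+As_1^2)/2=s_1$. We can write $h(e^y)=Ee^{y\xi}$, where $\xi\in\{-1,p-1\}$ has mean zero. Since $|\xi|\le1$, convexity gives $h(x)\le(x+1/x)/2$. So $h(\sqrt A\,s_1)\le1/\sqrt A=h(s_1/s_0)$, and hence $s_0\le1/\sqrt A$.

Suppose $\theta(s)\le a<1$. Then $s<s_1$ and $a\ge\sqrt A$. If $s\le1/\sqrt A$, then $v(a,s)\ge v(\sqrt A,s)=A$.

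Now let $1/\sqrt A<s<s_1$. As functions of $s^p$, the expression $(1+As^2)/2$ is strictly convex and $C(s)$ is affine. The second is at least the first at both endpoints. So
$$1/s<a_0<\theta(s)<1,\qquad\text{where }a_0=\frac{1+As^2}{2s}.$$
Since $v(a_0,s)=A$, the second claim follows. Any $a$ strictly between $a_0$ and $\theta(s)$ makes both terms in (2) positive, so $\beta(p)>0$.

Finally, put $d=1/s$ in (2), where $\theta(s)\le1$. If $d\ge1$, the second term is at most zero. Otherwise, use the first term when $a\le1-d$ and the second when $a\ge1-d$. In both cases the minimum is at most $(1-d)^2-(1-2d)_+^2\le1/3$. ∎
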